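# The Value of Secrecy in Defending Second Order Networks: Pure Versus Mixed Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the attacker-defender game of Pirani, Taylor and Sinopoli for connected undirected networks with relative velocity feedback, a defender installs feedback of gain $k$ at $f$ nodes. An attacker observes this choice and picks $a$ nodes to maximize the squared $\mathcal H_2$ norm. This paper asks by what factor the defender can lower the payoff by drawing its nodes at random and keeping the outcome secret. For unweighted graphs with $a\le f$, which includes the original game, the factor is at most an absolute constant. If also $k\ge1$, it is at most $4e$, and on trees its supremum is exactly $2e$. For unweighted graphs with $k\ge 1$ and arbitrary budgets, the worst-case factor is of order $\min\{f,1+\sqrt{a/f}\}$. For weighted graphs it is exactly $f+1$. We also bound the number of visible defense nodes that can replace secret ones.

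## I. Introduction

### A. Motivation

Pirani, Taylor and Sinopoli [1] model the protection of a formation of second-order agents as a zero-sum game whose payoff is a sum of effective resistances. They show that with one node per player there is no pure Nash equilibrium (NE). They therefore let the defender move first, in full view of the attacker.

A finite zero-sum game always has a mixed equilibrium, so a defender who can conceal its feedback loops has another option. How much does the Stackelberg solution give away?

If $f$ guards protect $f+1$ isolated targets, concealment is worth a factor $f+1$. One might expect the same in a network. We show that two features of the model in [1], unit edge weights and equal budgets, together reduce this factor to a constant. Neither feature suffices alone.

### B. Related Work

Graph-theoretic security games are surveyed in [2]. The deterministic defense problem contains leader selection for total variance [3] and is closely related to leader selection for maximum variance [4]. Randomized defenses are standard in security games [5] and adversarial sensing [6]. We know of no earlier comparison of the pure and mixed values of the game in [1].

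The closest work is that of Harris et al. [7], who replace a lottery over $f$ centers in a metric space by one deterministic set. With $3f$ centers they lose a factor 3, and with the budget unchanged they lose a factor linear in $f$. Their example of equidistant points is the model for our weighted lower bound. Their upper bounds do not apply here, because defense nodes act in parallel: the resistance to a set is not the distance to its nearest element.

The coefficient in Theorem 3 also occurs in column subset selection for the Frobenius norm [8]. Yalamanchili and Bhaskara [9] use determinant maximization to control the largest resistance to a set. Both papers compare with a fixed subspace rather than a lottery. We borrow the maximum-volume principle [9], [10], the leaf-to-root sweep for centers of trees [11], and the use of diagonally dominant blocks [12].

### C. Contributions

Call the ratio of the Stackelberg value to the mixed value the *value of secrecy*. For connected undirected graphs we prove the following.

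- For unit weights, $a\le f$ and $k\ge1$, it is at most $4e$. On trees it is at most $2e$, and this constant is optimal (Theorem 1).
- For arbitrary weights, its supremum is $f+1$ for every $a$ and $k$ (Theorem 2).
- For arbitrary weights, $k\ge1$ and $f\le m\le 2f-1$, using $m$ visible nodes in place of $f$ secret ones loses at most a factor $(m+1)/(m+1-f)$, which is optimal (Theorem 3).
- For unit weights and any gain, the value of secrecy is $O(\min\{f,1+\sqrt{a/f}\})$. This order is attained when $k\ge1$ (Theorem 4 and Corollary 1).

All proofs are in the Appendix.

## II. Graph Theory

Let $\mathcal G$ be a connected undirected graph on a set $\mathcal V$ of $n$ nodes, with edge weights $w_{uv}>0$ and Laplacian $L$. It is *unweighted* if all weights equal one. The canonical basis vectors are $\mathbf e_i$, and $D_S$ is the diagonal indicator matrix of $S\subseteq\mathcal V$. We write $T-i$ and $T+v$ for deletion and insertion of a node.

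Viewing weights as conductances, $R(v,S)$ is the effective resistance from $v$ to the grounded nonempty set $S$. It is zero for $v\in S$. For $i\notin S$, the *potential from $i$ to $S$* is the vector $\phi$ with $\phi=0$ on $S$ and $L\phi=\mathbf e_i$ off $S$. It satisfies $\phi(i)=R(i,S)$.

The *depth* of a nonempty set $\Omega\subsetneq\mathcal V$ is $\max_{v}R(v,\mathcal V\setminus\Omega)$. For a nonnegative vector $x$, $\|x\|_{(a)}$ is the sum of its $a$ largest entries.

## III. System Model and Preliminaries

### A. Attack Model

The defender chooses a nonempty set $S$, and the attacker injects signals into both states of each node in a set $F$. With gain $k>0$ and $\bar L=L+kD_S$, the relative velocity law of [1] gives

$$\dot x=v+D_F\zeta_1,\qquad \dot v=-\bar Lx-\bar Lv+D_F\zeta_2 .$$

The other control law of [1] is not considered here. Put $G_S=\bar L^{-1}$ and $c_S(i)=G_S(i,i)$.

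### B. Attacker-Defender Game

As in [1], the squared $\mathcal H_2$ norm from $\zeta$ to $v$ is

$$J(F,S)=\tfrac12\sum_{i\in F}\bigl(1+c_S(i)\bigr).$$

Indeed, $\frac12\operatorname{diag}(I,G_S)$ solves the Lyapunov equation for the observability Gramian.

**Definition 1 (Value of Secrecy).** Fix budgets $1\le a,f\le n$. A *lottery* is a probability distribution on the sets $S$ of size $f$. Define

$$\overline J_f=\min_{|S|=f}\max_{|F|=a}J(F,S),\qquad J_f^*=\min_{\text{lotteries}}\ \max_{|F|=a}\mathbb E\,J(F,S).$$

The value of secrecy is $\overline J_f/J_f^*\ge1$.

Thus $\overline J_f$ is the Stackelberg value, studied in [1] for $a=f$. By the minimax theorem, $J_f^*$ is the mixed NE value, where the attacker knows the lottery but not its outcome. The set $S$ is drawn once, so the dynamics do not switch.

The *profile* of a lottery is $t=\mathbb E\,c_S$. An optimal lottery satisfies $2J_f^*=a+\|t\|_{(a)}$. Enlarging $S$ never increases $c_S$, so a defense with fewer than $f$ nodes may always be padded.

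## IV. Attacker-Defender Game on Unweighted Networks

Secrecy can be worthless, because the absence of a pure NE for $f=1$ does not extend to all budgets.

**Example 1.** Take the unweighted star with $f\ge3$ leaves, $a=f$ and $k\le f-2$. Let both players choose the leaves. Then $c_S$ equals $\frac{1+k}{fk}$ at the center and $\frac{1+fk}{fk(1+k)}$ at each leaf. The second number is at least the first, so the attacker cannot improve. The defender can only move one loop to the center, which raises $2J$ by $\frac{k}{1+k}+\frac1{k+f}$. Hence this is a pure NE.

The first theorem describes the opposite extreme.

**Theorem 1.** *Let $\mathcal G$ be unweighted, $a\le f$ and $k\ge1$. Then $\overline J_f\le4e\,J_f^*$. If $\mathcal G$ is a tree, then*

$$\overline J_f\le 2e\,J_f^* .$$

*Conversely, for all $a,f,k$, the supremum of $\overline J_f/J_f^*$ over unweighted trees is at least $\bigl(\frac1{2e}+\frac2{f+1}\bigr)^{-1}$. Hence the constant $2e$ cannot be lowered, even for $a=f$.*

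**Remark 1.** With unit weights, a remote target is joined to the rest of the network through many intermediate nodes. One feedback loop cannot protect both the target and those nodes. The constant $1/(2e)$ is the value of the resulting game on a unit resistor grounded at one end.

## V. Attacker-Defender Game on Weighted Networks

### A. Equal Numbers of Visible and Secret Nodes

Weak edges create remote targets without intermediate nodes, and the answer changes.

**Theorem 2.** *For arbitrary weights and $k>0$, every lottery has a set $S_0$ in its support such that*

$$G_{S_0}\preceq(f+1)\,\mathbb E\,G_S .$$

*Consequently $\overline J_f\le(f+1)J_f^*$. For all $a,f,k$, the supremum of $\overline J_f/J_f^*$ over weighted graphs equals $f+1$.*

### B. Additional Visible Nodes

A defender who cannot hide may instead install more loops. The exchange rate follows from the next inequality.

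**Proposition 1.** *For arbitrary weights, $k>0$, nonempty $S$ and $|T|\ge2$,*

$$\sum_{i\in T}\frac{c_S(i)}{c_{T-i}(i)}\ \ge\ |T|-|S| .$$

For $|T|=2$, $|S|=1$ and $k\to\infty$, this is the triangle inequality for effective resistance.

**Theorem 3.** *For arbitrary weights, any $a$ and $k>0$, let $f\le m\le n$ and $\beta=\frac{m+1}{m+1-f}$. Then*

$$\overline J_m\le\beta J_f^*+\overline J_n .$$

*If $k\ge(m+1-f)/f$, then $\overline J_m\le\beta J_f^*$. When $m\le2f-1$, the coefficient $\beta$ is optimal in both bounds.*

**Remark 2.** The term $\overline J_n$ is the payoff that remains when every node is defended. For $k\ge1$, the second bound shows that $2f-1$ visible nodes always come within a factor two of $f$ secret ones.

## VI. Arbitrary Attack Budgets and Gains

We return to unit weights and remove the other two assumptions of Theorem 1.

**Theorem 4.** *For every unweighted graph and all $a$, $f$ and $k>0$,*

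$$\overline J_f\le80\max\{1,\sqrt{a/f}\}\,J_f^* .$$

*For all $a$, $f$ and $k\ge1$, some unweighted tree has $\overline J_f\ge\frac1{11}\min\{f,\sqrt{a/f}\}\,J_f^*$.*

Theorems 2 and 4 together give the following.

**Corollary 1.** *For unweighted graphs with $a=f$, the value of secrecy is at most 80 for every gain. For general budgets and $k\ge1$, its supremum over unweighted graphs is within absolute constant factors of $\min\{f,1+\sqrt{a/f}\}$.*

**Remark 3.** In an unweighted network, secrecy can be worth a large factor only if $a$ is much larger than $f$. A factor of order $f$ requires $a$ to be at least of order $f^3$.

## Appendix

### A. Electrical Preliminaries

We use the maximum principle and the Dirichlet and Thomson principles [13] in the following forms.

**(E1)** If $b\ge0$ is nonzero, then $G_Sb$ is positive and attains its maximum on the support of $b$. In particular, $0<G_S(u,v)\le c_S(v)$. Also $\sum_{s\in S}kG_S(v,s)=1$, since $L\mathbf 1=0$.

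**(E2)** If $x\ne0$ vanishes on $S$, then $R(v,S)\ge x_v^2/x^TLx$. Moreover,

$$R(v,S)\le c_S(v)\le R(v,S)+1/k .$$

The upper bound follows by continuing a unit flow to $S$ through the feedback resistors $1/k$.

**Lemma 1.** *Let $\phi$ be either $G_S\mathbf e_i$ or the potential from $i$ to $S$. For continuous piecewise linear $\psi$, the vector $x=\psi\circ\phi$ satisfies $x^TLx\le\int_0^{\phi(i)}\psi'^2$. In an unweighted graph, $\phi$ changes by at most one along each edge.*

*Proof.* We have $0\le\phi\le\phi(i)$. For $\theta\ge0$, the inequality $L\phi\le\mathbf e_i$ holds on $\{\phi>\theta\}$. Summing over this set gives

$$\sum_{\phi(u)>\theta\ge\phi(v)}w_{uv}\bigl(\phi(u)-\phi(v)\bigr)\le1. \tag{1}$$

This proves the last claim. For an edge with $\phi(u)>\phi(v)$, Cauchy–Schwarz gives

$$(x_u-x_v)^2\le(\phi(u)-\phi(v))\int_{\phi(v)}^{\phi(u)}\psi'^2.$$

Multiply by $w_{uv}$, sum over edges and apply (1). ∎

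### B. Proof of Theorem 1

For $x,y\ge0$ define

$$\kappa(x,y)=x-\frac{\min\{x,y\}^2}{y},\qquad\kappa(x,0)=x .$$

This is the resistance from $x$ to $\{0,y\}$ on a half-line. It is homogeneous of degree one and 1-Lipschitz in each variable.

**Lemma 2.** *Let $\mathcal G$ be unweighted and $a\le f$. If there are $f$ disjoint sets of depth at least $\sigma$, then $J_f^*\ge a(\sigma+e)/(4e)$.*

*Proof.* Since $J\ge a/2$, we may assume $\sigma>e$. Let $\Omega$ be one of the sets, with depth $r\ge\sigma$ attained at $i$. Let $\phi$ be the potential from $i$ to $\mathcal V\setminus\Omega$.

Suppose $|S\cap\Omega|\le1$. Put $y=\phi(s)$ if $S\cap\Omega=\{s\}$, and $y=0$ otherwise. We claim that

$$R(v,S)\ge\kappa(\phi(v),y)\quad\text{for all }v. \tag{2}$$

Write $x=\phi(v)$. If $x>y$, let $\psi$ equal 0 up to $y$, rise linearly to 1 at $x$, and then stay constant. If $0<x<y$, let $\psi$ be the tent function on $[0,y]$ with peak 1 at $x$. In both cases $\psi\circ\phi$ vanishes on $S$ and $\int\psi'^2=1/\kappa(x,y)$. Lemma 1 and (E2) give (2). In the remaining cases $\kappa=0$.

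Put $C=r/(2e)$. Let $X$ have mass $1/2$ at $2C$, density $C/x^2$ on $(2C,r)$, and mass $1/(2e)$ at $r$. Then $\mathbb EX=3C$. For $2C\le y\le r$,

$$\mathbb E\min\{X,y\}^2=2C^2+C(y-2C)+Cy=2Cy .$$

For $y<2C$, this expectation is $y^2\le2Cy$. Hence $\mathbb E\kappa(X,0)=3C$, and $\mathbb E\kappa(X,y)\ge C$ for all $y\in[0,r]$.

By Lemma 1 and connectivity, we can choose a node $v(X)$ with $|\phi(v(X))-X|\le\frac12$. It lies in $\Omega$ because $X>1$, and its distribution does not depend on $S$. By (2),

$$\mathbb E\,c_S(v(X))\ge\frac{\sigma}{2e}\bigl(3-2|S\cap\Omega|\bigr)-\frac12 . \tag{3}$$

This also holds when $|S\cap\Omega|\ge2$, since the right side is then negative.

The attacker selects $a$ of the $f$ sets uniformly and draws one node from each in this way. The average of $|S\cap\Omega|$ over the sets is at most one. By (3), the expected payoff against every $S$ is at least $\frac a2\bigl(\frac12+\frac\sigma{2e}\bigr)$. ∎

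The upper bounds are trivial if $n=f$, so assume $n>f$. Let

$$P=\min_{1\le|S|\le f}\max_vR(v,S)>0 .$$

By (E2) and $k\ge1$,

$$\overline J_f\le\tfrac a2(P+2)\le\tfrac a2(P+e). \tag{4}$$

*General graphs.* Let $L_{-T}$ be $L$ with the rows and columns in $T$ deleted. Choose $T$ of size $f+1$ to maximize $\det L_{-T}$, where the empty determinant is one. For $v\notin S$, Cramer's rule gives $R(v,S)=\det L_{-(S+v)}/\det L_{-S}$. Therefore, for each $i\in T$,

$$R_i:=R(i,T-i)=\max_vR(v,T-i)\ge P .$$

Let $\phi_i$ be the potential from $i$ to $T-i$. The function $\sum_i\phi_i/R_i$ equals one on $T$ and is harmonic elsewhere, so it equals one everywhere. The sets $\Omega_i=\{\phi_i>R_i/2\}$ are therefore disjoint.

Applying Lemma 1 and (E2) to $(\phi_i-R_i/2)_+$ shows that $\Omega_i$ has depth at least $R_i/2\ge P/2$. Lemma 2 and (4) give $\overline J_f\le4eJ_f^*$.

*Trees.* Fix $0<\sigma<P$ and a root. Process the other nodes, children before parents. At a node $u$, let $\Omega_u$ consist of $u$ and the sets $\Omega_{u'}$ of its unmarked children $u'$. Mark $u$ if $\Omega_u$ has depth greater than $\sigma$. The sets belonging to marked nodes are disjoint.

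Let $S$ consist of the root and the marked nodes. Each component of $\mathcal V\setminus S$ is a set $\Omega_u$ with $u$ unmarked. On that component, $R(v,S)=R(v,\mathcal V\setminus\Omega_u)\le\sigma<P$. Hence $|S|>f$, and at least $f$ nodes are marked. Apply Lemma 2, let $\sigma\uparrow P$, and use (4) to get $\overline J_f\le2eJ_f^*$.

*Lower bound.* Attach $f+1$ paths, each with $\ell\ge a$ nodes, to a center. Every defense misses one path, on which $c_S$ is at least the distance to the center. Thus $2\overline J_f\ge a(\ell-a)$.

Let $Y$ have density $1/(2y)$ on $(1/e,1)$ and mass $1/2$ at 1. Direct integration gives

$$\mathbb E\kappa(x,Y)=\begin{cases}x-ex^2/2,&0\le x\le1/e,\\ 1/(2e),&1/e\le x\le1.\end{cases}$$

This never exceeds $1/(2e)$. Defend the center and, on $f-1$ uniformly chosen paths, the node at distance $\lceil\ell Y\rceil$ from the center. By (E2), every entry of the profile is at most

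$$\ell\Bigl(\frac1{2e}+\frac2{f+1}\Bigr)+1+\frac1k .$$

Letting $\ell\to\infty$ completes the proof. ∎

### C. Proof of Theorem 2

Let $\bar G=\mathbb E\,G_S$. For positive definite $G$, the conditions $L\preceq G^{-1}$ and $L^{1/2}GL^{1/2}\preceq I$ are equivalent. The second is preserved by averaging, so $N=\bar G^{-1}-L\succeq0$. For every $S$,

$$\lambda_{\max}\bigl(G_S^{1/2}\bar G^{-1}G_S^{1/2}\bigr)\le1+\operatorname{tr}(G_SN).$$

By (E1),

$$\mathbb E\operatorname{tr}(G_SN)=\operatorname{tr}(I-\bar GL)=\mathbb E\sum_{s\in S}kc_S(s)\le f .$$

Some $S_0$ in the support therefore has $G_{S_0}\preceq(f+1)\bar G$. Taking diagonals for an optimal lottery gives the bound on $\overline J_f$. Sharpness is the case $m=f$ of the construction in Appendix E. ∎

### D. Proof of Proposition 1

Write $G=G_S$ and $K=G_T$. For $i\in T$, let $u_i=K\mathbf e_i/K_{ii}$. By (E1), $0\le u_i\le1$ and $u_i(i)=1$.

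The Sherman–Morrison formula gives $1/c_{T-i}(i)=1/K_{ii}-k$. Take the $(i,i)$ entry of $G-K=kK(D_T-D_S)G$ and divide by $K_{ii}$ to obtain

$$\frac{c_S(i)}{c_{T-i}(i)}=1+\sum_{j\in T-i}u_i(j)\,kG_{ij}-\sum_{s\in S}u_i(s)\,kG_{is}.$$

It therefore suffices to prove

$$\sum_{i\in T,\,s\in S}u_i(s)\,kG_{is}\le|S|+\sum_{i,j\in T,\ i\ne j}u_i(j)\,kG_{ij}. \tag{5}$$

For a spanning forest $\Phi$, let $w(\Phi)$ be the product of its edge weights. Write $i\sim j$ if $i$ and $j$ lie in the same tree. The all-minors matrix-tree theorem [14], applied after joining $S$ to a ground node by edges of weight $k$, states that

$$Z:=\det(L+kD_S)=\sum_\Phi w(\Phi)\prod_{\tau}k|\tau\cap S|,\qquad ZG_{ij}=\sum_{\Phi:\,i\sim j}w(\Phi)\prod_{\tau\not\ni i}k|\tau\cap S| .$$

Here $\tau$ runs over the trees of $\Phi$. Draw $\Phi$ with probability proportional to its term in $Z$, and let $\tau_i$ be the tree containing $i$. Then

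$$kG_{ij}\ge\mathbb E\frac{\mathbf 1\{i\sim j\}}{|\tau_i\cap S|},\qquad\text{with equality if }j\in S .$$

Fix a tree $\tau$ of this forest. Put $A=\tau\cap T$, $\nu=|\tau\cap S|\ge1$, $\psi=\sum_{i\in A}u_i$ and $\psi^*=\max_v\psi(v)$. The contribution of $\tau$ to the left side of (5) is $\frac1\nu\sum_{s\in\tau\cap S}\psi(s)\le\psi^*$. Thus (5) follows, by summing over trees and taking expectations, once we show

$$\psi^*\le\nu+\frac1\nu\sum_{j\in A}\bigl(\psi(j)-1\bigr). \tag{6}$$

The summands are nonnegative, so assume $\psi^*>\nu$. This forces $|A|>\nu$. For nonempty $A'\subseteq A$, the function $\sum_{i\in A'}u_i$ lies between $\psi-|A\setminus A'|$ and $\psi$. By (E1) it attains its maximum on $A'$. Hence

$$\max_{A'}\psi\ge\psi^*-|A\setminus A'| .$$

Removing maximizers one at a time shows that the $\nu$ largest values of $\psi$ on $A$ are all at least $\psi^*-\nu+1$. This proves (6). ∎

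### E. Proof of Theorem 3

**Lemma 3.** *For every lottery with profile $t$ and every $\beta>1$, there is a nonempty set $T$ such that*

$$|T|<\frac{\beta f}{\beta-1},\qquad c_T(v)\le\beta t_v\ \ (v\notin T),\qquad\|c_T\|_{(a)}\le\beta\|t\|_{(a)}+\|c_{\mathcal V}\|_{(a)} .$$

*Proof.* Among the nonempty sets maximizing

$$\frac{\det(L+kD_T)}{\prod_{i\in T}(1+k\beta t_i)},$$

choose one of least cardinality. Inserting $v$ multiplies the determinant by $1+kc_T(v)$, so $c_T(v)\le\beta t_v$ for $v\notin T$.

The size bound is clear if $|T|=1$. Otherwise minimality gives $c_{T-i}(i)>\beta t_i$ for all $i\in T$. Averaging Proposition 1 over the lottery gives

$$|T|-f\le\sum_{i\in T}\frac{t_i}{c_{T-i}(i)}<\frac{|T|}\beta ,$$

which is the size bound.

Finally, $Q=kG_{\mathcal V}$ is doubly stochastic, and $G_T-G_{\mathcal V}=QD_{\mathcal V\setminus T}G_T$. By (E1),

$$c_T(v)\le c_{\mathcal V}(v)+\sum_{j\notin T}Q_{vj}c_T(j)\le c_{\mathcal V}(v)+\beta(Qt)_v .$$

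The last claim follows from $\|Qt\|_{(a)}\le\|t\|_{(a)}$. ∎

Apply Lemma 3 to an optimal lottery with $\beta=\frac{m+1}{m+1-f}$. Then $|T|\le m$, and the first bound follows.

If $k\ge(m+1-f)/f$, every $v\in T$ satisfies $1+c_T(v)\le1+1/k\le\beta$. Thus $1+c_T\le\beta(1+t)$ at every node, which gives the second bound.

*Sharpness.* Let $f\le m\le2f-1$ and $d=m+1-f$, so that $2d\le m+1$. Join $m+1$ hubs in a cycle with weights $\varepsilon$. If $m=1$, use one edge of weight $2\varepsilon$. Attach $a-1$ leaves to each hub by unit edges, forming clusters of $a$ nodes.

Any $m$ defense nodes miss a cluster. Testing (E2) with its indicator gives $2\overline J_m\ge a/(2\varepsilon)$.

For the lottery, take a uniform rotation of $d$ pairwise nonadjacent hubs and defend the other $f$ hubs. Every entry of the profile is at most $\frac{1}{2\varepsilon\beta}+1+\frac1k$. Also $2\overline J_n\le a(1+1/k)$. Letting $\varepsilon\to0$ shows that no coefficient below $\beta$ is possible. ∎

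### F. Proof of Theorem 4

Let $t$ be an optimal profile and $M=\|t\|_{(a)}$, so that $2J_f^*=a+M$. Since $c_{\mathcal V}\le t$, Lemma 3 with $\beta=3$ gives a set $T$ with

$$|T|<3f/2,\qquad\|c_T\|_{(a)}\le4M .$$

If $|T|\le f$ we are done. Otherwise $|T|\ge2$, and we delete nodes from $T$.

For $i\in T$, put $h_i=kG_T\mathbf e_i$ and $r_i=c_{T-i}(i)+1/k$. By (E1), $\sum_ih_i=\mathbf 1$. Sherman–Morrison gives

$$G_{T-i}\mathbf e_i=r_ih_i,\qquad c_{T-i}(v)=c_T(v)+r_ih_i(v)^2 .$$

Since $G_{T-i}(v,i)\le c_{T-i}(v)$, it follows that

$$r_ih_i(v)\bigl(1-h_i(v)\bigr)\le c_T(v). \tag{7}$$

*Step 1: few nodes are costly to delete.* Set

$$p=\Bigl\lceil\max\Bigl\{\frac{16M}{3a},\sqrt{\frac{32M}{3f}}\Bigr\}\Bigr\rceil .$$

Call $i\in T$ *heavy* if $r_i>4p$ and $\max_vh_i(v)>3/4$. Call it *light* otherwise.

Let $i$ be heavy. At any other $j\in T$ we have $h_i(j)\le h_j(j)$, and hence $h_i(j)\le1/2$. By Lemma 1, $r_ih_i$ changes by at most one along each edge. A path from $j$ to a maximizer of $h_i$ therefore contains at least $p$ nodes with $h_i\in(\frac12,\frac34]$. By (7), each of these has $c_T>3p/4$.

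These node sets are disjoint for different $i$, because $\sum_ih_i=\mathbf 1$. If at least $f/2$ nodes were heavy, we would get the contradiction

$$\|c_T\|_{(a)}>\tfrac{3p}4\min\{a,\,pf/2\}\ge4M .$$

So the number $B$ of heavy nodes is less than $f/2$. For a light node, the definition and (7) give

$$r_ih_i(v)\le4\max\{p,c_T(v)\}\quad\text{for all }v. \tag{8}$$

*Step 2: half the light nodes can be deleted together.* Let $\Lambda=kI-k^2(G_T)_{TT}$. By (E1), this is the Laplacian of a complete graph on $T$ with positive weights. Its diagonal entries are $\Lambda_{ii}=1/r_i$.

Take a maximum cut of this graph. Both sides are nonempty, and each node sends at least half its weight across the cut. Choose a side containing at least half the light nodes, and let $U$ be the set of light nodes on that side. Diagonal dominance gives

$$\Lambda_{UU}\succeq\tfrac12\operatorname{diag}(1/r_i)_{i\in U}.$$

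The set $S=T\setminus U$ is nonempty and has size at most $(|T|+B)/2\le f$. With $h=(h_i(v))_{i\in U}$, the Woodbury formula and (8) give

$$c_S(v)=c_T(v)+h^T\Lambda_{UU}^{-1}h\le c_T(v)+2\sum_{i\in U}r_ih_i(v)^2\le9c_T(v)+8p .$$

Let $\gamma=\max\{1,\sqrt{a/f}\}$. Since $2\sqrt{aM}\le a+M$, we have $ap\le a+\frac{16}3\gamma(a+M)$. Therefore

$$2\overline J_f\le a+36M+8ap\le\Bigl(36+\frac{128}3\Bigr)\gamma(a+M)\le80\gamma\cdot2J_f^* .$$

*Lower bound.* Let $k\ge1$ and $z=\min\{f,\sqrt{a/f}\}$. The claim is trivial if $z<1$, so put $\ell=\lfloor z\rfloor\ge1$. Attach $f+1$ paths with $\ell$ nodes each to a center, and attach $a$ leaves to the far end of each path. Every defense misses one whole branch, so $2\overline J_f\ge a(\ell+2)\ge az$.

Now defend all the far ends except one, chosen uniformly. By (E2), the profile is at most $2+2\ell/(f+1)\le4$ on the leaves. It is at most $1+2\ell$ on the other $(f+1)\ell+1\le3f\ell$ nodes. Hence $2J_f^*\le5a+6f\ell^2\le11a$. ∎

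## VII. Conclusion

With unit weights and equal budgets, the Stackelberg defense of [1] for relative velocity feedback is within a constant factor of every secret randomized defense. Weak edges or a much larger attack budget can make the factor unbounded. For $k\ge1$ and $a\le f$, the optimal constant on unweighted trees is $2e$. On general unweighted graphs we have only placed it between $2e$ and $4e$, and whether cycles can raise it above $2e$ remains open. The constant 80 for arbitrary gains has not been optimized.
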